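# Unconditional and Time-Uniform Limit Theorems for Parameter Estimation Using Particle Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The static parameter of a state-space model is often estimated by online gradient ascent, with gradients supplied by sequential Monte Carlo (SMC). The semi-online algorithm of Gao, Li and Chen (2025) reweights its $N$ particle paths after every parameter update and regenerates them when an effective sample size (ESS) is low. Its central limit theorem is known at a fixed time $t$, conditionally on the parameter path and in the absence of regeneration. This paper removes the three restrictions. At a fixed time, the unconditional theorem holds under local moment conditions. For strongly mixing models and clipped steps of order $1/t$, asymptotic normality and the rate $N^{-1/2}$ hold for every data record when $t\gg\log N$. They hold uniformly over all $t$ if the exact gradient recursion varies slowly and the ESS threshold avoids a countable set. In that case all regenerations over an infinite record cost $O(N)$ particle moves in expectation. An example shows that slow variation cannot be dropped.

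## 1 INTRODUCTION

A state-space model describes observations $y_0,y_1,\dots$ through a hidden Markov chain,

$$x_0\sim f_\theta(\cdot),\qquad x_t\mid x_{t-1}\sim f_\theta(\cdot\mid x_{t-1}),\qquad y_t\mid x_t\sim g_\theta(\cdot\mid x_t).\tag{1}$$

Online maximum likelihood estimation moves the current value $\theta_t$ along the conditional score $s_t(\theta)=\nabla\log p_\theta(y_t\mid y_{0:t-1})$. Estimating $s_t(\theta_t)$ consistently calls for particles that target the smoothing distribution at $\theta_t$, although their past was simulated under earlier parameter values.

The semiGA-PIS algorithm of Gao et al. (2025) obtains such particles by multiplying each weight by a likelihood ratio of the whole path. It renews the particles if the ESS of these ratios is small. Their Theorem 1 gives asymptotic normality of the weighted particles and consistency of the estimated score. It conditions on $\theta_1,\dots,\theta_t$, which are themselves functions of the particles, and the authors list this as a limitation. It also excludes renewals and keeps $t$ fixed, whereas their first two experiments use ten times more observations than particles.

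This paper makes three contributions. First, the fixed-time theorem is proved without conditioning and with renewals. Second, and mainly, it is made uniform in time for strongly mixing models, together with bounds on the score error and on the renewals. The key step is a concentration inequality that holds along all ancestral lines at once, however the small parameter updates react to the particles. Third, an example shows that the variance formula of Gao et al. can grow exponentially in $t$ while the normalised ESS tends to one, so that the limits in $N$ and $t$ need not commute.

**Notations** The parameter set $\Theta\subseteq\mathbb R^d$ is closed and convex with non-empty interior. The densities in (1) and the proposal densities $q_{k,\theta}(x_k\mid x_{k-1})$ are positive and continuously differentiable in $\theta$. The data are fixed, and probabilities and the norms $\|\cdot\|_p$ refer to the simulation. Suppressing path arguments, write

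$$\ell_k(\theta)=\log\{f_\theta(x_k\mid x_{k-1})g_\theta(y_k\mid x_k)\},\qquad L_k=\sum_{j\le k}\ell_j,\qquad u_k^\theta=e^{\ell_k(\theta)}/q_{k,\theta},$$

$$a_k(\vartheta,\theta)=e^{L_k(\theta)-L_k(\vartheta)},\qquad \pi_\theta^k=p_\theta(x_{0:k}\mid y_{0:k}),\qquad Q_\vartheta^k=\pi_\vartheta^{k-1}q_{k,\vartheta}.$$

Here $\pi^{-1}_\vartheta=1$. A law and its density share a symbol, and $\nu(\varphi)=\int\varphi\,d\nu$. The oscillation $\operatorname{osc}\varphi$ is the diameter of the range of $\varphi$.

### 1.1 Limit Theorems for Adaptive and Long-Running SMC

Fixed-time central limit theorems for SMC are given by Chopin (2004) and Douc and Moulines (2008). Beskos et al. (2016) allow bounded weights and kernels to be tuned by bounded particle statistics, and identify cases where tuning leaves the variance unchanged. Del Moral et al. (2012) show that ESS-triggered resampling times become deterministic if the threshold avoids the limiting ESS values. Theorem 1 below applies these two ideas to unbounded weights and scores. Reweighting one particle system to other parameter values is also used by Svensson et al. (2018).

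Time-uniform bounds go back to Del Moral and Guionnet (2001), whose telescoping argument is used here. Their mixing assumption has since been relaxed, for example by Whiteley (2013) and in arXiv:2612.36283. Chopin et al. (2011) allow weights whose dependence on the remote past decays. These results do not cover $a_t(\theta_t,\theta_{t+1})$, which is chosen by the particles and depends on $x_0$ as strongly as on $x_t$.

Del Moral et al. (2015) and Olsson and Westerborn Alenlöv (2020) obtain time-uniform bounds for backward-smoothing estimators of the filter derivative at a fixed parameter. Tadić and Doucet (2018) study the limit points of particle recursive maximum likelihood without retargeting. I know of no earlier time-uniform result for the retargeted filter.

## 2 THE ALGORITHM

### 2.1 Semi-online Gradient Ascent with Renewal

As in the experiments of Gao et al. (2025), multinomial resampling is used at every step and renewal is decided by the latest ESS. Let $\Pi$ be the projection on $\Theta$, and $[\cdot]_R$ the projection on the ball of radius $R\in(0,\infty]$ about the origin. Let $m=m_N\ge\log N$ be an integer lag, possibly infinite.

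**Algorithm 1 (semiGA-PIS).** Given $\theta_0\in\Theta$, $r_1\in(0,1)$ and step sizes $\gamma_t\ge0$, repeat for $t=0,1,\dots$

- **Resampling and propagation.** Draw $N$ independent paths $x_{0:t}^{(i)}$ from $\hat\pi_{\theta_t}^{t-1}\otimes q_{t,\theta_t}$, or from $q_{0,\theta_0}$ if $t=0$.
- **Weighting.** For any $\theta$, let $\hat\pi_\theta^t$ be the probability measure on these paths with weights proportional to $u_t^{\theta_t}a_t(\theta_t,\theta)$.
- **Gradient ascent.** Compute
$$\hat s_t=\sum_{j=(t-m+1)_+}^t\hat s_{t,j},\qquad \hat s_{t,j}=\hat\pi_{\theta_t}^t(\nabla\ell_j(\theta_t))-1_{j<t}\,\hat\pi_{\theta_t}^{t-1}(\nabla\ell_j(\theta_t)),\tag{2}$$
and set $\theta_{t+1}=\Pi(\theta_t+\gamma_t[\hat s_t]_R)$.
- **Retargeting or renewal.** Let $a^{(i)}$ be the value of $a_t(\theta_t,\theta_{t+1})$ on path $i$, and let $e_t=(\sum_ia^{(i)})^2/\{N\sum_i(a^{(i)})^2\}$. If $e_t>r_1$, pass $\hat\pi_{\theta_{t+1}}^t$ to the next step. Otherwise replace it by the output of a fresh $N$-particle filter, run from time $0$ to $t$ at the constant parameter $\theta_{t+1}$.

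The original algorithm is the case $\Theta=\mathbb R^d$ and $R=m=\infty$. A finite $m$ is the fixed-lag device studied by Olsson et al. (2008), and is optional throughout.

### 2.2 The Ideal Recursion

With exact scores, the parameter path and the normalised ESS would be

$$\bar\theta_{t+1}=\Pi\big(\bar\theta_t+\gamma_t[s_t(\bar\theta_t)]_R\big),\qquad \bar e_t=\frac{Q_{\bar\theta_t}^t(\bar a_t)^2}{Q_{\bar\theta_t}^t(\bar a_t^2)},$$

where $\bar\theta_0=\theta_0$ and $\bar a_t=a_t(\bar\theta_t,\bar\theta_{t+1})$. Let $\tau_t=1+\max\{k<t:e_k\le r_1\}$, with $\tau_t=0$ if the set is empty. Define $\bar\tau_t$ in the same way from $\bar e_k$. The time-$k$ ancestors of the time-$t$ particles were drawn under the parameter $\theta_{k\vee\tau_t}$.

## 3 ASYMPTOTIC PROPERTIES

The error of interest is $\mathcal E_t(\varphi)=\hat\pi_{\theta_t}^t(\varphi)-\pi_{\theta_t}^t(\varphi)$. Define

$$v_{k,t}(\vartheta,\theta)=\int\frac{\pi_\theta^t(x_{0:k})^2}{Q_\vartheta^k(x_{0:k})}\big\{\pi_\theta^t(\varphi\mid x_{0:k})-\pi_\theta^t(\varphi)\big\}^2dx_{0:k}.$$

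The variance in Theorem 1 of Gao et al. is $\sum_{k\le t}v_{k,t}(\theta_k,\theta_t)$. Two versions of it are needed. One follows the ideal path, and the other keeps only the recent terms along the realised path:

$$\bar V_t=\sum_{k=0}^tv_{k,t}(\bar\theta_{k\vee\bar\tau_t},\bar\theta_t),\qquad V_{t,N}=\sum_{k=(t-\lceil\log N\rceil)_+}^tv_{k,t}(\theta_{k\vee\tau_t},\theta_t).$$

The first result uses Assumption A of the supplementary materials. This consists of local moment conditions, and allows unbounded weights, scores and test functions.

**Theorem 1.** *Fix $t$ and $\varphi$. Suppose that Assumption A holds and that $r_1\notin\{\bar e_0,\dots,\bar e_{t-1}\}$. As $N\to\infty$, $\theta_{0:t}\to\bar\theta_{0:t}$ in probability, $P(\tau_t=\bar\tau_t)\to1$, and*

$$\sqrt N\,\mathcal E_t(\varphi)\xrightarrow{D}N(0,\bar V_t),\qquad \hat s_t-s_t(\theta_t)\xrightarrow{P}0.$$

The remaining results use Assumption B. It asks that $\Theta$ be compact, that the log-densities and their first two derivatives be bounded, and that $\gamma_tR\le c/(t+1)$. The constant $c$ may be arbitrarily large.

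Fix an integer $b\ge0$, and let $\mathcal T_t$ be the set of functions of $x_{(t-b)_+:t}$ bounded by one. Let $Z$ be an independent standard normal variable. Denote by $\Gamma_{t,N}$ the supremum over $\varphi\in\mathcal T_t$ of the bounded-Lipschitz distance between the laws of

$$\big(\sqrt N\mathcal E_t(\varphi),\,\theta_t,\,V_{t,N}\big)\qquad\text{and}\qquad\big(V_{t,N}^{1/2}Z,\,\theta_t,\,V_{t,N}\big).$$

Thus $\Gamma_{t,N}\to0$ says that the error is asymptotically normal, with a Gaussian factor independent of the parameter that the algorithm has reached.

**Theorem 2.** *Let Assumption B hold, and fix $p\ge2$ and $\delta>0$. There are positive constants $C,K,\kappa,N_0$ and $\rho<1$ such that the following hold for $N\ge N_0$.*

*(a) The probability of any renewal at or after step $t$ is at most $CN^2e^{-\kappa t}$.*

*(b) For all $t\ge K\log N$ and $\varphi\in\mathcal T_t$,*

$$\|\mathcal E_t(\varphi)\|_p\le CN^{-1/2},\tag{3}$$

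$$\|\hat s_t-s_t(\theta_t)\|_p\le C\min(m,t+1)N^{-1/2+\delta}+C\rho^m.\tag{4}$$

*(c) If $N\to\infty$ and $t/\log N\to\infty$, then $\Gamma_{t,N}\to0$ and $V_{t,N}-\sum_{k\le t}v_{k,t}(\theta_t,\theta_t)\to0$.*

The last sum is the variance of an ordinary particle filter run at the constant parameter $\theta_t$. For long records, therefore, retargeting and feedback cost nothing to first order. There is no upper limit on $t$, and $\theta_t$ need not converge.

Earlier times are covered when the ideal path varies slowly, in the sense that

$$\max_{k\le t}\,(k+1)|\bar\theta_t-\bar\theta_k|=o(t).\tag{5}$$

This holds whenever $\bar\theta_t$ converges, and Section 4.1 gives conditions for it with stationary data. The following is the main result.

**Theorem 3.** *Let Assumption B and (5) hold, and let $r_1\notin\{\bar e_t:t\ge0\}$. Then, with constants that may depend on the data, (3) and (4) hold for all $t\ge0$ and all large $N$, and*

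$$\lim_{N\to\infty}\ \sup_{t\ge0}\ \Gamma_{t,N}=0.$$

*The set $\{t:\bar e_t\le r_1\}$ is finite. For every $p$, it equals the set of all renewal steps with probability $1-O(N^{-p})$. The expected number of particle moves spent on all renewals is $O(N)$.*

Since $\bar e_t\to1$, the excluded thresholds can accumulate only at $1$. With $m=\lceil\log^2N\rceil$, (4) shows that the conditional score is estimated at rate $N^{-1/2+\delta}$ for every $\delta>0$, uniformly in time. With $m=\infty$ it gives consistency for $t\le N^{1/2-2\delta}$. Some loss with $t$ is expected in that case, because the asymptotic variance of the path-space filter derivative can grow linearly even at a fixed parameter (Del Moral et al., 2015).

## 4 EXAMPLES

### 4.1 Stationary Observations

Call $\theta$ stationary for a function $l$ if $\langle\nabla l(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.

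**Proposition 1.** *Let Assumption B hold with bounds valid for all observation values. Let $\gamma_t=c_1/(c_2+t)$ with $c_1,c_2>0$, and let $R\ge\sup_{t,\theta}|s_t(\theta)|$. If the observations are stationary and ergodic, then $t^{-1}\log p_\theta(y_{0:t})$ converges almost surely to a $C^1$ function $l(\theta)$. If the values of $l$ at its stationary points contain no interval, then (5) holds for almost every data record.*

The supremum is finite by Lemma 1 below. The condition on $l$ holds if there are countably many stationary points, and by Sard's theorem it always holds when $d=1$. The model may be misspecified.

### 4.2 An Oscillating Parameter Path

Let $P_\theta(z)=e^{\theta z}/(2\cosh\theta)$ on $\{-1,1\}$, with $\Theta=[-4,4]$. The state is $x_t=(z_t,z_t')$. Under the model, the $z_t$ and the $y_t$ are all independent with law $P_\theta$. Independently, $z_t'$ is a stationary chain on $\{-1,1\}$ that changes sign with probability $1/4$. Take the bootstrap proposal, $\gamma_t=8/(t+1)$, $R=2$ and $\varphi=z_t'$. Assumption B holds.

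**Proposition 2.** *There is a data record for which $\bar e_t\to1$ but $\bar V_t\ge e^{2t}$ for infinitely many $t$. For this record and any $r_1\notin\{\bar e_t\}$,*

$$\lim_{N\to\infty}\sup_t\sqrt N\,\|\mathcal E_t(\varphi)\|_2=\infty.$$

*If $r_1$ is small enough, then also $\sup_t\Gamma_{t,N}\not\to0$.*

So (5) cannot be omitted from Theorem 3, and thresholding the one-step ESS does not by itself bound the fixed-time asymptotic variance. For the same record, Theorem 2 gives $\sqrt N\mathcal E_t(\varphi)\xrightarrow{D}N(0,4/3)$ whenever $t/\log N\to\infty$.

## 5 CONCLUSIONS

The central limit theorem for semiGA-PIS survives both the feedback from the particles to the parameter and the renewal step. Under strong mixing and slow variation it is uniform in time. With high probability, renewals are then confined to an initial period that does not grow with $N$ or with the length of the data. In this setting, that proves the observation of Gao et al. (2025) that renewals need not make the cost quadratic in the length of the data.

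**LIMITATIONS** Theorems 2 and 3 need a projected and clipped update, bounded test functions of recent states, and a mixing assumption of the kind used by Del Moral et al. (2015). That assumption excludes untruncated Gaussian models, which only Theorem 1 can cover. The constants are not practical, and no rate is given for $\Gamma_{t,N}$. The bound (4) is not claimed to be sharp. Step sizes that decay more slowly than $1/t$ are not treated over long horizons.

# Supplementary Materials

## A ASSUMPTIONS AND LEMMAS

**Definition 1 (Runs).** For the analysis, simulate a fresh filter with parameter $\theta_\tau$ at the end of every step $\tau-1$, whether or not a renewal is due. At all later steps, advance and retarget it with the algorithm's parameters and independent random numbers. Call it run $\tau$, and call the original filter run $0$. The algorithm follows run $\tau_t$ at step $t$, and a renewal is a switch to the newest run. This construction leaves the law of the algorithm unchanged.

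Run $\tau$ is never renewed, and draws its time-$k$ particles under $\vartheta_k=\theta_{k\vee\tau}$. Put $\bar\vartheta_k=\bar\theta_{k\vee\tau}$. For a given run, let $\mathcal G_{k-1}$ be generated by everything simulated before those particles. Given $\mathcal G_{k-1}$ they are i.i.d. with law $\eta_k=\hat\pi_{\vartheta_k}^{k-1}\otimes q_{k,\vartheta_k}$. Their empirical measure is $\hat\eta_k$.

**Definition 2.** A family of path functions, continuous in its parameter, is *dominated at* a parameter value if the supremum of its modulus over some neighbourhood of that value is integrable with respect to the reference measure.

**Assumption A.**

1. The families $e^{L_k(\theta)}(1+|\nabla L_k(\theta)|)$, $k\le t$, and $e^{L_t(\theta)}\varphi$ are dominated at every $\theta$.
2. For $k<t$, the family $Q_\vartheta^k\{1+a_k(\vartheta,\theta)^2\}$ is dominated at $(\vartheta,\theta)=(\bar\theta_k,\bar\theta_{k+1})$.
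3. For $k\le t$, the function $\phi_k^\theta=\int\pi_\theta^t\{\varphi-\pi_\theta^t(\varphi)\}\,dx_{k+1:t}$ is $C^1$ in $\theta$, and $(|\phi_k^\theta|^2+|\nabla\phi_k^\theta|^2)/Q_\vartheta^k$ is dominated at $(\vartheta,\theta)=(\bar\theta_{k\vee\bar\tau_t},\bar\theta_t)$.

Since $v_{k,t}=\int(\phi_k^\theta)^2/Q_\vartheta^k$, the third condition is a locally uniform version of $\bar V_t<\infty$, with one derivative added.

**Assumption B.** The set $\Theta$ is compact, and the reference measure $dx$ is a probability measure. The functions $\log f_\theta$, $\log g_\theta(y_k\mid\cdot)$ and $\log q_{k,\theta}$ are $C^2$ in $\theta$. They and their first two derivatives are bounded uniformly in $k$, $\theta$ and the states. Finally, $R<\infty$ and $\gamma_tR\le c/(t+1)$.

Assumption B implies Assumption A for bounded $\varphi$. It is in force everywhere below except in the proof of Theorem 1. Constants $C$ and $\kappa>0$ may change from line to line, and never depend on $N$, the times or the run. Every run satisfies

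$$|\vartheta_{t}-\vartheta_k|\le c\,(t-k)/(k+1),\qquad k\le t.\tag{6}$$

A *test family* is a function $\varphi_\theta(x_{0:t})$, $C^1$ in $\theta$, with $|\varphi_\theta|\le1$ and $|\nabla\varphi_\theta|\le1$. It is *local* if it depends only on $x_{(t-b)_+:t}$. For a horizon $t$, put

$$h_k^\theta=p_\theta(y_{k+1:t}\mid x_k),\qquad F_k^\theta=\pi_\theta^t(\varphi_\theta\mid x_{0:k}),\qquad \beta_k=\sup_\theta\,(\operatorname{osc}F_k^\theta+\operatorname{osc}\nabla F_k^\theta).$$

For a law $\nu$ of $x_{0:k}$, let $\Phi_{k,t}^\theta\nu$ be the law proportional to $\nu(dx_{0:k})e^{L_t(\theta)-L_k(\theta)}dx_{k+1:t}$. It gives $\varphi_\theta$ the mean $\nu(h_k^\theta F_k^\theta)/\nu(h_k^\theta)$. Define

$$W_k^\theta\propto u_k^{\vartheta_k}a_k(\vartheta_k,\theta)h_k^\theta\quad\text{with}\quad\eta_k(W_k^\theta)=1,\qquad H_k^\theta=W_k^\theta\{F_k^\theta-\eta_k(W_k^\theta F_k^\theta)\},$$

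$$\Delta_{k,t}(\theta)=\hat\eta_k(H_k^\theta)/\hat\eta_k(W_k^\theta),\qquad U_k(\theta)=\sqrt N\,\hat\eta_k(H_k^\theta).$$

Integrating out $x_k$ shows that $\eta_k(W_k^\theta F_k^\theta)=(\Phi_{k-1,t}^\theta\hat\pi_\theta^{k-1})(\varphi_\theta)$. Also $\hat\eta_k(W_k^\theta F_k^\theta)/\hat\eta_k(W_k^\theta)=(\Phi_{k,t}^\theta\hat\pi_\theta^k)(\varphi_\theta)$. Hence, within a run and for all $\theta$ simultaneously,

$$\hat\pi_\theta^t(\varphi_\theta)=(\Phi_{k_0,t}^\theta\hat\pi_\theta^{k_0})(\varphi_\theta)+\sum_{k=k_0+1}^t\Delta_{k,t}(\theta).\tag{7}$$

The first term on the right is within $\beta_{k_0}$ of $\pi_\theta^t(\varphi_\theta)$, and equals it for $k_0=-1$.

Let $s_{t,j}(\theta)$ be the term in (2) computed at $\theta$ with the exact laws. By Fisher's identity, $s_t=\sum_{j\le t}s_{t,j}$. Let $s_{t,j}^\nu(\theta)$ be the same term computed with $\Phi_{k,t}^\theta\nu$ and $\Phi_{k,t-1}^\theta\nu$. Finally, define the *spread* of a run by $D_{-1}=0$ and

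$$D_k=\max_{i,i'}\sup_\theta\big|\nabla L_k(\theta,x_{0:k}^{(i)})-\nabla L_k(\theta,x_{0:k}^{(i')})\big|\le C(k+1).$$

**Lemma 1.** *There is $\rho<1$ with the following properties.*

*(i) $\operatorname{osc}\log h_k^\theta+\operatorname{osc}\nabla\log h_k^\theta\le C$ and $\beta_k\le C(t-k+1)$. For local families, $\beta_k\le C\rho^{t-k}$.*

*(ii) $|s_{t,j}|\le C\rho^{t-j}$ and $|s_t|+|\nabla s_t|\le C$. If $n\ge1$ and $\nu$ is a law of $x_{0:t-2n}$, then $|s_{t,j}^\nu-s_{t,j}|\le C\rho^n$.*

*(iii) For $\varphi\in\mathcal T_t$, with the gradient taken in $(\vartheta,\theta)$,*

$$v_{k,t}(\vartheta,\theta)+(k+1)^{-1/2}|\nabla v_{k,t}(\vartheta,\theta)|\le C\rho^{2(t-k)}e^{C(k+1)|\theta-\vartheta|^2}.$$

*(iv) $1-\bar e_t\le C/(t+1)$.*

**Lemma 2.** *Let $\theta^\circ\in\Theta$ be $\mathcal G_{k-1}$-measurable, and let $\mathcal B=\{\theta\in\Theta:|\theta-\theta^\circ|\le r\}$. Put*

$$\lambda=r(D_{k-1}+1),\qquad \omega=(r+|\theta^\circ-\vartheta_k|)(D_{k-1}+1).$$

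*Then $|H_k^\theta|\le C\beta_ke^{C\omega}$ for $\theta\in\mathcal B$, $\eta_k$-almost everywhere. Conditionally on $\mathcal G_{k-1}$,*

$$\big\|\sup_{\mathcal B}\sqrt N|\Delta_{k,t}|\big\|_p\le C_p\beta_ke^{C\omega},\tag{8}$$

$$\big\|\sup_{\mathcal B}|\sqrt N\Delta_{k,t}-U_k(\theta^\circ)|\big\|_p\le C_p\beta_ke^{C\omega}(\lambda+N^{-1/2}).\tag{9}$$

*The constant in the exponents does not depend on $p$.*

**Lemma 3.** *For every $\varepsilon>0$ there are $C,\kappa,N_0$ such that, for all runs, all $t$ and all $N\ge N_0$,*

$$P\{D_t>\varepsilon(t+1)\}\le CN^2e^{-\kappa t}.$$

**Lemma 4.** *There is $\alpha\in(0,1/2)$ such that, for all $K$ and $p$,*

$$P\Big\{\max_{t\le K\log N}|\theta_t-\bar\theta_t|>N^{-\alpha}\Big\}=O(N^{-p}).$$

Lemma 3 is the central estimate. With the trivial bound on $D_{k-1}$, the factor $e^{C\omega}$ in (8) grows like $e^{Cc(t-k)}$, which can overwhelm the forgetting factor $\rho^{t-k}$. Lemma 3 replaces $c$ by $c\varepsilon$. Its proof works within families of related particles, because the common past of a family affects the family's size but not the relative weights of its members.

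## B PROOFS

### B.1 Proofs of the Lemmas

*Proof of Lemma 1.* Since $h_k=\int e^{\ell_{k+1}}h_{k+1}dx_{k+1}$ and $|\ell_{k+1}|\le C$, we have $\operatorname{osc}\log h_k\le C$. Under $\pi_\theta^t$ the states form a Markov chain with transition densities $e^{\ell_{k+1}}h_{k+1}/h_k\ge1/C$. The transitions under $Q_\vartheta^k$ have the same kind of lower bound. Each transition therefore contracts oscillations by a factor $\rho_0<1$. Take $\rho=\rho_0^{1/2}$.

Let $S$ be a sum of $n$ consecutive terms $\psi_j(x_{j-1},x_j)$ bounded by one, and condition on the preceding states, if any. By contraction, the conditional mean of $S$ has oscillation at most $C$, and the Doob martingale of $S$ has increments bounded by $C$. Hoeffding's lemma gives

$$E\,e^{\xi(S-ES)}\le e^{Cn\xi^2},\qquad\xi\in\mathbb R.\tag{10}$$

(i) The function $\nabla\log h_k=\sum_{j>k}\pi_\theta^t(\nabla\ell_j\mid x_k)$ is a conditional mean of this kind. Next,

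$$\nabla F_k=\pi_\theta^t(\nabla\varphi_\theta\mid x_{0:k})+\sum_{j=k+1}^t\operatorname{Cov}_{\pi_\theta^t}(\varphi_\theta,\nabla\ell_j\mid x_{0:k}),$$

which gives the general bound on $\beta_k$. For a local family, $F_k$ and the first term have oscillation at most $C\rho_0^{t-k}$. The $j$th covariance has modulus at most $C\rho_0^{t-j}$ and oscillation at most $C\rho_0^{j-k}$. Summing the smaller of the two bounds gives $C\rho^{t-k}$.

(ii) Let $\chi_\theta(x_{t-1})=\int e^{\ell_t(\theta)}dx_t\in[1/C,C]$. The marginals of $\Phi_{t-2n,t}^\theta\nu$ and $\Phi_{t-2n,t-1}^\theta\nu$ on $x_{0:t-n}$ have density ratio proportional to $\pi_\theta^{t-1}(\chi_\theta\mid x_{t-n})$. This function has oscillation at most $C\rho^n$. Hence $|s_{t,j}^\nu|\le C\rho^n$ for $j\le t-n$. The same argument for the exact laws gives $|s_{t,j}|\le C\rho^{t-j}$. For $j>t-n$, each mean in $s_{t,j}^\nu$ is within $C\rho^n$ of its exact value by contraction.

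It remains to bound $\nabla s_t$. We have $p_\theta(y_t\mid y_{0:t-1})=\pi_\theta^{t-1}(\chi_\theta)\ge1/C$. Its first two derivatives are sums, over at most two time indices, of joint cumulants of $\chi_\theta$ or its derivatives with derivatives of the $\ell_j$. Each cumulant is $O(\rho_0^g)$, where $g$ is the largest gap between successive times involved, counting $t$. The sums are therefore bounded.

(iii) Write $\pi=\pi_\theta^t(x_{0:k})$, $Q=Q_\vartheta^k$, $W=\pi/Q$ and $G=F_k-\pi(F_k)$, so that $v_{k,t}=Q(W^2G^2)$. Let $S=\log a_k(\vartheta,\theta)$. By (i) and Jensen's inequality, $W\le Ce^{S-Q(S)}$. So (10) gives $Q(W^j)\le Ce^{C(k+1)|\theta-\vartheta|^2}$ for $1\le j\le4$. Together with $|G|\le C\rho^{t-k}$, this bounds $v_{k,t}$.

By (10) and (i), both $Q(|\nabla\log Q|^2)$ and $\pi(|\nabla\log\pi|^2)$ are at most $C(k+1)$. Hence $\nabla G=\nabla F_k-\pi(\nabla F_k)-\pi(G\nabla\log\pi)$ is bounded by $C\rho^{t-k}\sqrt{k+1}$. Now apply Cauchy–Schwarz to

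$$\nabla_\vartheta v_{k,t}=-Q(W^2G^2\nabla\log Q),\qquad\nabla_\theta v_{k,t}=2\pi(WG^2\nabla\log\pi)+2Q(W^2G\nabla G).$$

(iv) The step bound gives $|\log\bar a_t|\le C$. So $1-\bar e_t\le C\operatorname{Var}(\log\bar a_t)$, with the variance taken under $Q_{\bar\theta_t}^t$. By (10) this is at most $C(t+1)|\bar\theta_{t+1}-\bar\theta_t|^2\le C/(t+1)$. ∎

*Proof of Lemma 2.* The law $\eta_k$ is carried by extensions of the time-$(k-1)$ particles. On that set $\nabla L_k+\nabla\log h_k$ has oscillation at most $D_{k-1}+C$. Hence $|\nabla\log W_k^\theta|\le C(D_{k-1}+1)$. Since $|\log W_k^{\vartheta_k}|\le C$, it follows that $|\log W_k^\theta|\le C+C\omega$ on $\mathcal B$.

Drop indices and put $G=F-\eta(WF)$, so that $|G|\le\beta_k$. Because $\eta(\nabla W)=0$,

$$\nabla G=\nabla F-\eta(W\nabla F)-\eta(WG\,\nabla\log W).$$

Thus on $\mathcal B$ both $W$ and $H/\beta_k$ are bounded by $Ce^{C\omega}$, and their gradients are bounded by $Ce^{C\omega}(D_{k-1}+1)$.

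By Hoeffding's inequality, the processes $U_k/\beta_k$ and $\sqrt N\{\hat\eta_k(W)-1\}$ have sub-Gaussian increments with scale $Ce^{C\omega}(D_{k-1}+1)|\theta-\theta'|$. At $\theta^\circ$ they are sub-Gaussian with scale $Ce^{C\omega}$. Dudley's chaining bound on a $d$-dimensional ball of radius $r$ shows that their maximal deviations from their values at $\theta^\circ$ have $L^p$ norm at most $C_pe^{C\omega}\lambda$. Now use $\hat\eta_k(W)\ge e^{-C-C\omega}$, $\lambda\le\omega$, Cauchy–Schwarz and

$$\sqrt N\Delta_{k,t}(\theta)=\frac{U_k(\theta)}{\hat\eta_k(W^\theta)}=U_k(\theta^\circ)+\{U_k(\theta)-U_k(\theta^\circ)\}+U_k(\theta)\frac{1-\hat\eta_k(W^\theta)}{\hat\eta_k(W^\theta)}.\qquad∎$$

*Proof of Lemma 3.* Take $\varepsilon<1$, and let $\delta\in(0,1)$ be a constant chosen below.

*Step 1: a claim for one block.* Consider a block $(s,s+n]$ with $1\le n\le\delta s$. Fix $\theta'\in\Theta$, and let $S$ be one coordinate of $\sum_{j=s+1}^{s+n}\nabla\ell_j(\theta')$. Put $\theta=\vartheta_{s+1}$, which is $\mathcal G_s$-measurable. Call a path *bad* if $|S-\pi_\theta^{s+n}(S)|>\varepsilon n$. The claim is that

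$$P(\text{some particle at time }s+n\text{ is bad})\le CN^2e^{-\kappa n}.\tag{11}$$

Condition on $\mathcal G_s$. Define $h_k$ and $F_k$ at the parameter $\theta$ and horizon $s+n$, with $\varphi$ the indicator of the bad set. By (10) and the bounded oscillation of the conditional mean, $F_s\le Ce^{-\kappa_0\varepsilon^2n}$, where $\kappa_0>0$ does not depend on $\varepsilon$ or $\delta$.

Fix one particle at time $s$. Its *family* at time $k$ is the set of its descendants, of size $N_k$. Put

$$\zeta_k=\frac{\sum_{\text{family}}u_k^\theta h_kF_k}{\sum_{\text{family}}u_k^\theta h_k},$$

with $\zeta_k=0$ if $N_k=0$. In particular $\zeta_s\le Ce^{-\kappa_0\varepsilon^2n}$.

*Step 2: a supermartingale.* Given $\mathcal G_k$ and $N_{k+1}=M\ge1$, the members of the family at time $k+1$ are i.i.d. with some law $\nu$. A parent is drawn within the family with weight $u_k^{\vartheta_k}a_k(\vartheta_k,\vartheta_{k+1})$ and is extended by $q_{k+1,\vartheta_{k+1}}$.

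The terms of $\log a_k$ with $j\le s$ are common to the family and cancel. The remaining terms sum to at most $Cnc/s\le C\delta$ in modulus. By (6), $\vartheta_{k+1}$ and $\vartheta_k$ are within $c\delta$ of $\theta$. So $e^{-C\delta}\le d\nu/d\nu_0\le e^{C\delta}$, where $\nu_0$ draws the parent with weight $u_k^\theta$ and extends it by $q_{k+1,\theta}$.

Let $W=u_{k+1}^\theta h_{k+1}$. Integrating out $x_{k+1}$ gives $\nu_0(WF_{k+1})/\nu_0(W)=\zeta_k$. As $F_{k+1}\ge0$, it follows that $\nu(WF_{k+1})/\nu(W)\le e^{C\delta}\zeta_k$.

Normalise so that $\nu(W)=1$. Then $W\in[1/C_1,C_1]$ for a constant $C_1$. Let $W_1,\dots,W_M$ be its values on the members, and put $T=(C_1^{-1}+\sum_{i\ge2}W_i)/M\ge1/C_1$. We have $E(1-T)\le1/M$ and $E(1-T)^2\le C/M$. The identity $1/T=1+(1-T)+(1-T)^2/T$ then gives $E(1/T)\le1+C/M$. By symmetry, and because $T$ is independent of the first member,

$$E(\zeta_{k+1}\mid\mathcal G_k,N_{k+1}=M)\le\nu(WF_{k+1})E(1/T)\le e^{C_2(\delta+1/M)}\zeta_k.$$

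The constant $C_2$ does not depend on $\varepsilon$ or $\delta$. Therefore

$$\zeta_k\exp\Big\{-C_2\sum_{j=s+1}^k(\delta+1/N_j)\Big\},$$

taken as zero after extinction, is a supermartingale. If the family has a bad member at time $s+n$, then $\zeta_{s+n}\ge1/(CN)$. Choose $\delta$ with $3C_2\delta\le\kappa_0\varepsilon^2/2$. Markov's inequality gives

$$P\Big(\text{the family has a bad member and }\sum_{j=s+1}^{s+n}N_j^{-1}\le2\delta n+1\Big)\le CNe^{-\kappa_0\varepsilon^2n/2}.\tag{12}$$

*Step 3: families that stay small die out.* By (6), the logarithm of the full resampling weight $u_k^{\vartheta_k}a_k(\vartheta_k,\vartheta_{k+1})$ is bounded. So each particle has selection probability at most $C_3/N$. If $N\ge2C_3/\delta$, a family of size at most $1/\delta$ dies out at the next step with conditional probability at least

$$\{1-C_3/(\delta N)\}^N\ge e^{-2C_3/\delta}.$$

The probability of surviving more than $\delta n$ such steps is at most $(1-e^{-2C_3/\delta})^{\delta n}$. Any other family alive at time $s+n$ has $\sum_jN_j^{-1}\le2\delta n+1$. Combining this with (12) and summing over the $N$ families proves (11).

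*Step 4: adding the blocks.* For large $t$, take $n=\lfloor\delta\varepsilon t\rfloor$. Lay blocks of length $n$ backwards from $t$ for as long as their left endpoints are at least $\varepsilon t$. There are at most $2/(\delta\varepsilon)$ blocks, and at most $3\varepsilon t$ indices are left over. Apply (11) to every block, every coordinate and every $\theta'$ in a finite $\varepsilon$-net of $\Theta$.

Each time-$t$ particle extends a time-$(s+n)$ particle. So, outside an event of probability $CN^2e^{-\kappa t}$, the block sums of any two particles differ by at most $2\varepsilon n$. The leftover indices and the passage from the net to $\Theta$ each contribute $O(\varepsilon t)$. Thus $D_t\le C_4\varepsilon t$, with $C_4$ independent of $\varepsilon$. Rescale $\varepsilon$, and enlarge $C$ to cover small $t$. ∎

*Proof of Lemma 4.* Fix a run $\tau\le t$, and take the coordinates of $\nabla\ell_j$, up to a constant factor, as test families. Apply (7) at the horizons $t$ and $t-1$ with $k_0=\max(t-2n,-1)$. By Lemma 1(ii), coordinate by coordinate,

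$$|\hat s_{t,j}-s_{t,j}(\theta_t)|\le C\rho^n+\sum_{k=k_0+1}^t|\Delta_{k,t}(\theta_t)|+1_{j<t}\sum_{k=k_0+1}^{t-1}|\Delta_{k,t-1}(\theta_t)|.\tag{13}$$

Use Lemma 2 with

$$\theta^\circ=\vartheta_k,\qquad r=c\,(t+1-k)/(k+1).\tag{14}$$

By (6) this ball contains $\theta_t$ and $\theta_{t+1}$. Since $D_{k-1}\le Ck$, we have $\omega\le Cn$. So the right side of (13) has $L^p$ norm at most $C\rho^n+C_pe^{Cn}N^{-1/2}$.

Take $n$ to be a small multiple of $\log N$, rounded up, and sum over $j$ and over the runs. The terms omitted by the lag contribute at most $C\rho^m$, where $m\ge\log N$. Therefore

$$\|\hat s_t-s_t(\theta_t)\|_p\le C_p(t+1)^2N^{-2\alpha}$$

for some $\alpha\in(0,1/2)$ independent of $p$. Both projections are non-expansive, so Lemma 1(ii) gives

$$|\theta_{t+1}-\bar\theta_{t+1}|\le\Big(1+\frac C{t+1}\Big)|\theta_t-\bar\theta_t|+\gamma_t|\hat s_t-s_t(\theta_t)|.$$

Iterating yields $\|\theta_t-\bar\theta_t\|_p\le C_p(t+1)^CN^{-2\alpha}$. Markov's inequality with a high moment, and a union bound over $t$, complete the proof. ∎

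### B.2 Proof of Theorem 1

*Step 1: a law of large numbers.* For a given run, define random measures by $\Lambda_{-1}=1$ and

$$z_k=\Lambda_{k-1}(\pi_{\vartheta_k}^{k-1}),\qquad\Lambda_k(\phi)=z_k\,\hat\eta_k(\phi/Q_{\vartheta_k}^k),\qquad\Lambda_k'=\Lambda_{k-1}\otimes dx_k.$$

Then $\hat\pi_\theta^k(\phi)=\Lambda_k(\pi_\theta^k\phi)/\Lambda_k(\pi_\theta^k)$ and $\eta_k(\phi)=\Lambda_k'(Q_{\vartheta_k}^k\phi)/z_k$. It follows that $E(\Lambda_k\mid\mathcal G_{k-1})=\Lambda_k'$. Both measures thus have mean $dx_{0:k}$, whatever the feedback. This is a form of the usual unbiasedness of particle filters (Del Moral, 2004).

Suppose that $\vartheta_j\to\bar\vartheta_j$ in probability for $j\le k$. Let $\phi_\xi$ be dominated at $\bar\xi$, and let $\xi_N\to\bar\xi$ in probability. Then

$$\Lambda_k(\phi_{\xi_N})\xrightarrow{P}\int\phi_{\bar\xi},\qquad\Lambda_k'(\phi_{\xi_N})\xrightarrow{P}\int\phi_{\bar\xi}.\tag{15}$$

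Indeed, $\int\sup_{|\xi-\bar\xi|\le r}|\phi_\xi-\phi_{\bar\xi}|\to0$ as $r\to0$, so the mean identity reduces (15) to a single integrable $\phi$. Argue by induction on $k$. The induction hypothesis gives the claim for $\Lambda_k'$, and also $z_k\to1$.

Let $\underline Q>0$ be the infimum of $Q_\vartheta^k$ over a small closed ball about $\bar\vartheta_k$. By the mean identity again, $\phi$ may be truncated so that $|\phi|\le M\underline Q$. When $\vartheta_k$ is in the ball, $\Lambda_k(\phi)$ has conditional mean $\Lambda_k'(\phi)$ and conditional variance at most $M^2z_k^2/N$. This proves (15).

*Step 2: parameters and renewals.* For large $N$ we have $m>t$. Suppose that $\theta_{0:k}\to\bar\theta_{0:k}$ in probability, and apply (15) to each run $\tau\le k$. Assumption A1 justifies Fisher's identity, makes $s_k$ continuous, and gives $\hat s_k\to s_k(\bar\theta_k)$. Hence $\theta_{k+1}\to\bar\theta_{k+1}$.

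For $k<t$, Assumption A2 then gives $e_k\to\bar e_k$, because $\hat\eta_k(a_k^j)=\Lambda_k(Q_{\theta_k}^ka_k^j)/z_k$ for $j=1,2$. By induction, all assertions other than normality follow. It now suffices to treat the deterministic run $\bar\tau_t$.

*Step 3: normality.* We have $\mathcal E_t(\varphi)=\Lambda_t(\phi_t^{\theta_t})/\Lambda_t(\pi_{\theta_t}^t)$, and the denominator tends to one. Since $\int\phi_k^\theta dx_k=\phi_{k-1}^\theta$ and $\int\phi_0^\theta=0$,

$$\Lambda_t(\phi_t^\theta)=\sum_{k=0}^tz_k\,(\hat\eta_k-\eta_k)(\phi_k^\theta/Q_{\vartheta_k}^k).\tag{16}$$

Let $G_k$ be the supremum of $|\phi_k^\theta|+|\nabla\phi_k^\theta|$ over a small ball about $\bar\theta_t$. By Assumption A3, $G_k^2/\underline Q$ is integrable. So $\sigma_k^2=\eta_k\{(G_k/Q_{\vartheta_k}^k)^2\}$ is bounded in probability.

A class that is Lipschitz in a $d$-dimensional parameter, with a Lipschitz function of $L^2$ norm $\sigma$, has expected empirical-process oscillation at most $Cr\sigma$ over a ball of radius $r$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply this given $\mathcal G_{k-1}$, and let $N\to\infty$ and then $r\to0$. Replacing $\theta_t$ by $\bar\theta_t$ thus changes (16) by $o_P(N^{-1/2})$.

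At $\theta=\bar\theta_t$, the $k$th term of (16) multiplied by $\sqrt N$ has conditional variance

$$z_k\Lambda_k'(\phi_k^2/Q_{\vartheta_k}^k)-\Lambda_k'(\phi_k)^2\xrightarrow{P}v_{k,t}(\bar\vartheta_k,\bar\theta_t).$$

The conditional Lindeberg condition holds because the mean of $\Lambda_k'(G_k^2\underline Q^{-1}1\{G_k>M\underline Q\})$ does not depend on $N$ and tends to zero as $M\to\infty$. So each conditional characteristic function converges in probability to a deterministic Gaussian one. Conditioning successively on $\mathcal G_{t-1},\dots,\mathcal G_{-1}$ completes the proof. ∎

### B.3 Proof of Theorem 2

(a) Take $\varepsilon$ with $e^{-c\varepsilon}>r_1$. If the run in use has $D_t\le\varepsilon(t+1)$, then the numbers $\log a^{(i)}$ differ by at most $c\varepsilon$. Hence $e_t\ge\min_ia^{(i)}/\max_ia^{(i)}>r_1$. Sum the bound of Lemma 3 over the $t+1$ possible runs and then over time, decreasing $\kappa$.

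(b) Let $k_0=\lfloor t/2\rfloor$. Let $\Omega_t$ be the event that $D_k\le\varepsilon(k+1)$ for all $k\in[k_0,t]$ and all runs $\tau\le t$. For any fixed $\varepsilon$, Lemma 3 gives $P(\Omega_t^c)\le CN^{-p}$ when $t\ge K\log N$ and $K$ is large. On $\Omega_t$ there is no renewal in $[k_0,t]$, so the algorithm follows run $\tau_{k_0}$. That index is known before step $k_0$, so Lemma 2 applies to this run for $k>k_0$.

Use the ball (14). On the $\mathcal G_{k-1}$-measurable event $\{D_{k-1}\le\varepsilon k\}$, and for $k\ge1/\varepsilon$,

$$\lambda=\omega\le2c\varepsilon(t+1-k).$$

For a local family and small $\varepsilon$, the right side of (8) is then at most $C\rho^{(t-k)/2}$. Also $\beta_{k_0}\le C/N$ for large $K$. Therefore (7) gives

$$\Big\|\max_{\theta\in\{\theta_t,\theta_{t+1}\}}|\hat\pi_\theta^t(\varphi_\theta)-\pi_\theta^t(\varphi_\theta)|\Big\|_p\le CN^{-1/2},\tag{17}$$

which contains (3).

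For (4), use (13) with $n=\lceil\log N/\log(1/\rho)\rceil$, taking $K$ large enough that $t-2n\ge\lfloor t/2\rfloor$. Then

$$\|\hat s_{t,j}-s_{t,j}(\theta_t)\|_p\le C/N+Cn^2e^{C\varepsilon n}N^{-1/2}\le CN^{-1/2+\delta}$$

for small $\varepsilon$. Sum over the $\min(m,t+1)$ retained indices, and bound the others by Lemma 1(ii).

(c) Take any sequences $t=t_N$ and $\varphi=\varphi_N\in\mathcal T_t$ with $t/\log N\to\infty$. Fix an integer $J$ and put $\theta'=\theta_{t-J}$.

For the indices appearing in $V_{t,N}$, (6) gives $(k+1)|\theta_t-\theta_{k\vee\tau_t}|^2\le C(t-k)(\log N)/t$. By Lemma 1(iii), the terms with $k<t-J$ sum to $O(\rho^J)$. Each remaining term changes by $O(J/\sqrt t)$ when both of its arguments are replaced by $\theta'$. Thus

$$V_{t,N}=\sigma^2+O(\rho^J)+o(1),\qquad\sigma^2=\sum_{k=t-J}^tv_{k,t}(\theta',\theta').\tag{18}$$

The same expansion holds for $\sum_{k\le t}v_{k,t}(\theta_t,\theta_t)$. Letting $J\to\infty$ proves the assertion about the variance.

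Work in run $\tau_{k_0}$ as in (b). For $t-J\le k\le t$, Lemma 3 gives $D_{k-1}/k\to0$ in probability, and so $\lambda=\omega\to0$ in probability. By (9) and the bounds in (b),

$$\sqrt N\mathcal E_t(\varphi)=\sum_{k=t-J}^tU_k(\theta_k)+\epsilon_J+o_P(1),\qquad\|\epsilon_J\|_2\le C\rho^{J/2}.\tag{19}$$

The functions $H_k^{\theta_k}$ are uniformly bounded. Hence

$$E(e^{i\xi U_k(\theta_k)}\mid\mathcal G_{k-1})=\exp\big[-\tfrac12\xi^2\eta_k\{(H_k^{\theta_k})^2\}\big]+O(N^{-1/2}).$$

The variance in the exponent is a rational function, with denominator bounded below, of the quantities $\hat\pi_{\theta_k}^{k-1}(\psi_{\theta_k})$, where

$$\psi_\theta=\int q_{k,\theta}\,(u_k^\theta h_k^\theta)^j(F_k^\theta)^{j'}dx_k,\qquad j\in\{1,2\},\ j'\in\{0,1,2\}.$$

Up to a factor depending on $J$, these are local test families at horizon $k-1$. The same rational function of the exact means is $v_{k,t}(\theta_k,\theta_k)$. By (17) and Lemma 1(iii), the variance is therefore $v_{k,t}(\theta',\theta')+o_P(1)$.

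Both $\theta'$ and $\sigma^2$ are $\mathcal G_{t-J-1}$-measurable. Successive conditioning shows that the characteristic functions of $(\sum_kU_k(\theta_k),\theta',\sigma^2)$ and $(\sigma Z,\theta',\sigma^2)$ differ by $o(1)$. Now use (18), (19) and $\theta_t-\theta'\to0$, and let $J\to\infty$. The two triples defining $\Gamma_{t,N}$ are tight, and their characteristic functions differ by $o(1)$. Their bounded-Lipschitz distance thus tends to zero. ∎

### B.4 Proof of Theorem 3

By Theorem 2, it remains to treat $t\le K\log N$ for an arbitrary fixed $K$. For $\Gamma_{t,N}$ this suffices because every sequence $t_N$ has a subsequence along which $t_N/\log N$ is bounded or tends to infinity.

Write $X=O_*(b_N)$ if $\|X\|_p\le b_NN^{o(1)}$ for every $p$, uniformly over the times and runs in this range. Maxima and sums over $O(\log N)$ indices preserve such bounds. The exceptional event in Lemma 4 can be ignored, since all variables below are bounded by a fixed power of $N$.

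*Step 1: accuracy for functions of the whole path.* Fix a run, and let $I_k=1\{|\vartheta_k-\bar\vartheta_k|\le N^{-\alpha}\}$, which is $\mathcal G_{k-1}$-measurable. Apply Lemma 2 with $r=N^{-\alpha}$ and $\theta^\circ\in\{\bar\vartheta_t,\bar\vartheta_{t+1}\}$. When $I_k=1$, condition (5) and $D_{k-1}\le Ck$ give

$$\omega=o(\log N),\qquad\lambda=O(N^{-\alpha}\log N).$$

Take $k_0=-1$ in (7). By (8), for every test family, local or not,

$$\sup_{\theta\in\mathcal B}|\hat\pi_\theta^t(\varphi_\theta)-\pi_\theta^t(\varphi_\theta)|=O_*(N^{-1/2}).\tag{20}$$

By Lemma 4, the two balls contain $\vartheta_t$ and $\vartheta_{t+1}$ respectively. Applying (20) to $\nabla\ell_j$ at the horizons $t$ and $t-1$ gives $\hat s_{t,j}-s_{t,j}(\theta_t)=O_*(N^{-1/2})$. This proves (4).

Moving a parameter by $N^{-\alpha}$ multiplies all weights and proposal densities by $1+O(N^{-\alpha}\log N)$. So (20) at horizon $k-1$ shows that, for deterministic $\phi$ with $|\phi|\le N^{o(1)}$,

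$$\eta_k(\phi)=Q_{\bar\vartheta_k}^k(\phi)+O_*(N^{-\alpha}).\tag{21}$$

By Hoeffding's inequality, the same holds for $\hat\eta_k(\phi)$.

*Step 2: renewals.* Apply this to $\bar a_t$ and $\bar a_t^2$, which are bounded above and below. With Lemma 4 it gives $e_t=\bar e_t+O_*(N^{-\alpha})$. By Lemma 1(iv), the set $\{t:\bar e_t\le r_1\}$ is finite and $\inf_t|\bar e_t-r_1|>0$. So, with probability $1-O(N^{-p})$, every renewal decision up to $K\log N$ agrees with the ideal one. For large $K$, Theorem 2(a) excludes later renewals with the same probability.

A renewal at step $t$ takes $N(t+1)$ particle moves. The same two bounds give $\sum_t(t+1)P(e_t\le r_1)=O(1)$, which proves the assertion about the cost. From now on it suffices to treat the deterministic run $\bar\tau_t$.

*Step 3: the variance is bounded.* For every $\varepsilon>0$,

$$(k+1)|\bar\theta_t-\bar\theta_k|^2\le\varepsilon(t-k)+C_\varepsilon,\qquad k\le t.$$

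For $k\ge t/2$, the left side is at most $c(t-k)|\bar\theta_t-\bar\theta_k|$, and the last factor tends to zero by (5). For $k<t/2$, the left side is $o(t)$ by (5) and compactness. Applying the inequality at the index $k\vee\bar\tau_t$ shows that it also holds with $\bar\vartheta_k$ in place of $\bar\theta_k$.

Lemma 1(iii) now gives $v_{k,t}(\bar\vartheta_k,\bar\theta_t)\le C\rho^{t-k}$, and so $\sup_t\bar V_t<\infty$. This geometric bound, the gradient bound in Lemma 1(iii), Lemma 4 and Step 2 together give $V_{t,N}-\bar V_t\to0$ in probability.

*Step 4: martingale approximation.* By (7) and (9),

$$\sqrt N\mathcal E_t(\varphi)=M+O_*(N^{-\alpha}),\qquad M=\sum_{k=0}^t\sum_{i=1}^NN^{-1/2}I_kH_k^{\bar\theta_t}(x_{0:k}^{(i)}).$$

In lexicographic order of $(k,i)$, the summands are martingale differences bounded by $N^{-1/2+o(1)}$.

Let $\bar W=\pi_{\bar\theta_t}^t(x_{0:k})/Q_{\bar\vartheta_k}^k$. By (5), $|\log\bar W|=o(\log N)$. When $I_k=1$,

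$$W_k^{\bar\theta_t}=\{1+O(N^{-\alpha}\log N)\}\,\bar W/\eta_k(\bar W).$$

Apply (21) to $\bar W^j(F_k^{\bar\theta_t})^{j'}$ for $j\in\{1,2\}$ and $j'\in\{0,1,2\}$. The predictable quadratic variation is then

$$\langle M\rangle=\sum_kI_k\,\eta_k\{(H_k^{\bar\theta_t})^2\}=\bar V_t+O_*(N^{-\alpha}).$$

Burkholder's inequality bounds $\|M\|_p$ by $C_p$ times the sum of $\|\langle M\rangle^{1/2}\|_p$ and the $L^p$ norm of the largest summand (Hall and Heyde, 1980, Theorem 2.11). This proves (3).

Finally, take any sequences $t_N$ and $\varphi_N$, and pass to a subsequence along which $(\bar\theta_t,\bar V_t)\to(\theta,v)$. The summands tend to zero uniformly and $\langle M\rangle\to v$ in probability. The martingale central limit theorem gives $M\xrightarrow{D}N(0,v)$. Both triples defining $\Gamma_{t,N}$ then converge in law to $(\sqrt vZ,\theta,v)$. ∎

### B.5 Proofs of the Propositions

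*Proof of Proposition 1.* The argument is the ODE method of Kushner and Clark (1978) and Benaïm (1999).

Since $f_\theta$ is bounded above and below, $\log p_\theta(y_{0:t})$ differs from $\log p_\theta(y_{0:s})+\log p_\theta(y_{s+1:t})$ by at most $C$, where the last likelihood is started afresh. Kingman's subadditive ergodic theorem gives almost sure convergence on a countable dense set of parameters. By Lemma 1(ii), the gradients $t^{-1}\sum_{k\le t}s_k$ are bounded and uniformly Lipschitz. By Arzelà–Ascoli, the convergence extends to $\Theta$, the limit $l$ is $C^1$, and the gradients converge uniformly to $\nabla l$.

Interpolate $\bar\theta_t$ linearly on the clock $\sum_{k<t}\gamma_k$. The resulting path is Lipschitz. Let $z(\cdot)$ be a locally uniform limit of its shifts by times tending to infinity. For $w\in\Theta$,

$$|\bar\theta_{k+1}-w|^2\le|\bar\theta_k-w|^2+2\gamma_k\langle s_k(\bar\theta_k),\bar\theta_k-w\rangle+C\gamma_k^2.$$

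By summation by parts, sums of $\gamma_k\{s_k(\theta)-\nabla l(\theta)\}$ over late clock intervals of bounded length tend to zero uniformly in $\theta$. Sum the inequality, freeze $\bar\theta_k$ on short clock intervals, and pass to the limit. For $u<u'$,

$$|z(u')-w|^2-|z(u)-w|^2\le2\int_u^{u'}\langle\nabla l(z),z-w\rangle.$$

Wherever $z$ is differentiable, it follows that $\langle\dot z-\nabla l(z),z-w\rangle\le0$ for all $w\in\Theta$. Taking $w=z(u\pm h)$ with $h\to0$ gives $\frac d{du}l(z)=|\dot z|^2$. If $z$ is constant on an interval, its value there is stationary.

Suppose that $l(\bar\theta_t)$ does not converge. Choose $v'<v$ strictly between its lower and upper limits, with $v$ not a stationary value. The path descends from level $v$ to level $v'$ infinitely often without exceeding $v$, and each descent takes clock time at least $u_0>0$. A limit of these descents has $l(z(0))=v$ and $l(z)\le v$ on $[0,u_0]$. It is therefore constant there, so $v$ is a stationary value, which is a contradiction.

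Hence $l(\bar\theta_t)$ converges, and every limit $z$ is constant. The interval $[\varepsilon t,t]$ has bounded clock length, so $\max_{\varepsilon t\le k\le t}|\bar\theta_t-\bar\theta_k|\to0$ for every $\varepsilon>0$. Since $\Theta$ is bounded, (5) follows. ∎

*Proof of Proposition 2.* Here $s_t(\theta)=y_t-\tanh\theta$. Choose observations equal to $+1$ until $\bar\theta_k=4$ for some $k\ge1$. This takes finite time because $\sum\gamma_t=\infty$. Then set $y_k=\dots=y_{2k-1}=-1$, and repeat the construction.

During each negative stretch $\bar\theta_j$ does not increase, and it falls by at least $\gamma_j$ per step while positive. Since $\sum_{j=k}^{2k-1}\gamma_j\ge4$, we get $\bar\theta_{2k}\le0$.

In this model $\pi_\theta^t(\varphi\mid x_{0:k})=2^{-(t-k)}z_k'$ and $\pi_\theta^t(\varphi)=0$, so

$$v_{k,t}(\vartheta,\theta)=4^{-(t-k)}\Big\{\sum_{z=\pm1}P_\theta(z)^2/P_\vartheta(z)\Big\}^{k+1}.\tag{22}$$

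For $\vartheta=4$ and $\theta\le0$, the term $z=-1$ is at least $e^8/4$. By Lemma 1(iv), $\bar e_t\to1$, so $\bar\tau_t$ is bounded. At the end $t=2k$ of every sufficiently late stretch, therefore,

$$\bar V_t\ge(e^8/16)^k\ge e^{2t}.$$

For each such $t$, Theorem 1 and Fatou's lemma give $\liminf_NN\|\mathcal E_t(\varphi)\|_2^2\ge e^{2t}$. This proves the displayed limit in the proposition.

Finally, $|\log a^{(i)}|\le C$, so no renewal ever occurs if $r_1$ is small. Take $N=\lceil e^t\rceil$ along the same times. By Lemma 4 and (22), $V_{t,N}\ge e^{2t}/2$ with probability tending to one. Hence $P(|V_{t,N}^{1/2}Z|\le\sqrt N+1)\to0$, whereas $|\sqrt N\mathcal E_t(\varphi)|\le\sqrt N$ always. So $\Gamma_{t,N}$ does not tend to zero. ∎
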